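\documentclass[10pt]{elsarticle}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\mult}{mult}

\begin{document}

\begin{frontmatter}
\title{On the number of eigenvalues of a singular multiparameter eigenvalue problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonsingular $k$-parameter eigenvalue problem with matrices of sizes $n_1,\ldots,n_k$ has $n_1\cdots n_k$ eigenvalues. A singular problem whose pencils are regular has a spectrum of positive dimension and fewer isolated eigenvalues. For two parameters, which is the case studied by Muhi\v{c}, Plestenjak and Ko\v{s}ir, one can count them by cancelling the common factor of the characteristic polynomials. For more parameters there need not be a factor to cancel. Using a projecting cone, we show that a connected component of the spectrum of dimension $m$ absorbs at least as many eigenvalues as there are words in a Hamming ball of radius $m$ over alphabets of sizes $n_1,\ldots,n_k$. This determines the largest possible number of isolated eigenvalues for all $k$, all sizes and every dimension of the spectrum. For a singular problem it is $n_1\cdots n_k-(n_1+\cdots+n_k)+k-1$. The inequality holds for arbitrary square polynomial systems, where it strengthens B\'ezout's theorem to a sphere-packing bound. When all sizes equal $n$, an entropy argument gives a bound that also involves the degree of the component, and this bound is optimal for curves whose degree is a power of $n$.
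\end{abstract}
\end{frontmatter}

\section{Introduction}

For $k\ge2$, the \emph{multiparameter eigenvalue problem} in homogeneous form is the system
\begin{equation}\label{problem}
W_i(\lambda)x_i:=(\lambda_0A_{i0}+\lambda_1A_{i1}+\cdots+\lambda_kA_{ik})x_i=0,\qquad i=1,\ldots,k,\tag{W}
\end{equation}
where the $A_{ij}$ are complex $n_i\times n_i$ matrices and $\lambda$ is a point of the complex projective space $\PP^k$. It has a solution with all $x_i\ne0$ exactly when $\lambda$ is a common zero of the characteristic polynomials,
\begin{equation}\label{detproblem}
p_i(\lambda):=\det W_i(\lambda)=0,\qquad i=1,\ldots,k.
\end{equation}
Throughout the paper the pencils $W_i$ are regular, so that $p_i$ is a nonzero form of degree $n_i$.

\begin{definition}\label{def:eig}
The \emph{spectrum} of (\ref{problem}) is the solution set $\Sigma\subset\PP^k$ of (\ref{detproblem}). An \emph{eigenvalue} is an isolated point of $\Sigma$. It is \emph{finite} if $\lambda_0\ne0$. Eigenvalues are counted with their intersection multiplicities.
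\end{definition}

Atkinson attached to (\ref{problem}) the \emph{operator determinants} $\Delta_0,\ldots,\Delta_k$, which are the signed maximal minors of the array $[A_{ij}]$ expanded with the Kronecker product. He proved that $\sum_j\alpha_j\Delta_j$ is invertible if and only if the hyperplane $\sum_j\alpha_j\lambda_j=0$ misses $\Sigma$ \cite[Chapter 8]{Atkinson}. The problem is \emph{singular} if no such combination is invertible, which therefore means that $\dim\Sigma\ge1$. A nonsingular problem has $n_1\cdots n_k$ eigenvalues.

Singular problems arise, for instance, when polynomial equations are linearized \cite{BiRoots}, see also \cite{HKP}. For $k=2$, their finite eigenvalues were related to those of the pencils $\Delta_j-\lambda\Delta_0$ by Muhi\v{c} and Plestenjak \cite{MP} and by Ko\v{s}ir and Plestenjak \cite{KP}. The latter paper uses the fact that a singular problem has fewer than $n_1n_2$ eigenvalues, and it ends by asking for a theory with more parameters. We address the counting question in that generality: how many eigenvalues can a singular problem have?

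For $k=2$ the answer is $(n_1-1)(n_2-1)$, as one sees by cancelling a common factor of $p_1$ and $p_2$. For $k\ge3$ the spectrum can contain a curve or a variety of higher dimension, with any singularities, although no two of the $p_i$ have a common factor. Its effect is measured by the following number.

\begin{definition}\label{def:equiv}
The \emph{equivalence} $e(Z)$ of a connected component $Z$ of $\Sigma$ is the number of eigenvalues close to $Z$ of any nonsingular problem that is sufficiently close to (\ref{problem}). We say that $Z$ \emph{absorbs} $e(Z)$ eigenvalues.
\end{definition}

The equivalences add up to $n_1\cdots n_k$. They also count the paths of a homotopy that end on each component, see \cite{BEHP}. One can compute $e(Z)$ from the Segre class of $Z$ \cite[Section 9.1]{Fulton}, but this needs the full scheme structure, and the formula has terms of both signs. Another approach to exact counts in the presence of such components is developed in \cite{Mondal}. The general lower bound that we know of comes from the positivity theorems of Fulton and Lazarsfeld \cite{FL}, \cite[Chapter 12]{Fulton}. If all $n_i$ equal $n$ and $\dim Z=m$, then
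\begin{equation}\label{eq:FL}
e(Z)\ge n^m\deg Z.
\end{equation}
Related inequalities hold for closed positive currents \cite{SuVu} and for the multiplicity of the resultant \cite{DTZ}.

The bound (\ref{eq:FL}) does not grow with the number of parameters. We show that the exact minimum of $e(Z)$ over all components of dimension $m$ is
\begin{equation}\label{eq:ball}
V_m:=\sum_{K\subset\{1,\ldots,k\},\ |K|\le m}\ \prod_{i\in K}(n_i-1).
\end{equation}
This is the number of words $(j_1,\ldots,j_k)$, $1\le j_i\le n_i$, that differ from a given word in at most $m$ places. For ten parameters, $2\times2$ matrices and $m=5$, inequality (\ref{eq:FL}) guarantees that $32$ of the $1024$ eigenvalues are absorbed, while $V_5=638$. It follows that
\begin{equation}\label{eq:packing}
\sum_Z V_{\dim Z}\le n_1\cdots n_k,
\end{equation}
where $Z$ runs over the connected components of $\Sigma$. This has the form of the sphere-packing bound of coding theory. It also follows that the largest number of eigenvalues of a problem with $\dim\Sigma=m\ge1$ is $n_1\cdots n_k-V_m$. The proofs of our inequalities use only the forms $p_i$, so they apply to every system of $k$ nonzero forms on $\PP^k$. The equivalence of a linear subspace is a classical computation. What is new, to our knowledge, is that no other component absorbs less.

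The facts we need from intersection theory are collected in Section \ref{sec:aux}. In Section \ref{sec:cones} we construct a cover of $\PP^k$ on which a given variety behaves like a linear subspace. In Section \ref{sec:dim} we prove the results above, describe the case of equality, and extend the inequality to all projective varieties. In Section \ref{sec:deg} we take equal sizes and prove a bound that contains both $e(Z)\ge V_m$ and (\ref{eq:FL}). For a curve of degree $\delta$ it reads
$$e(Z)\ge\delta\,\bigl(1+(n-1)(k-\log_n\delta)\bigr).$$

\section{Auxiliary results}\label{sec:aux}

Varieties are irreducible and defined over $\CC$. We write line bundles additively and denote by $L_1\cdots L_k$ their intersection number on a variety of dimension $k$.

Let $X$ be a projective variety of dimension $k$, let $s=(s_1,\ldots,s_k)$ be sections of line bundles $L_1,\ldots,L_k$, and let $T$ be their common zero set. For a union $T'$ of connected components of $T$ we denote by $e(s;T')$ the degree of the part of the localized top Chern class of $s$ that is supported on $T'$.

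\begin{theorem}[{\cite[Proposition 14.1, Theorems 12.1 and 12.2]{Fulton}}]\label{thm:local}
The following is true.
\begin{enumerate}
\item[a)] The integer $e(s;T')$ is additive in $T'$, and $e(s;T)=L_1\cdots L_k$.
\item[b)] It depends only on the bundles and sections on a Zariski open neighbourhood of $T'$. For an isolated point it is the intersection multiplicity.
\item[c)] If $X'$ is a projective variety of dimension $k$ and $\pi:X'\to X$ is a surjective morphism of degree $\delta$, then $e(\pi^*s;\pi^{-1}(T'))=\delta\,e(s;T')$.
\item[d)] If all $L_i$ are generated by global sections, then $e(s;T')\ge0$. If all $L_i$ are very ample and $T'\ne\emptyset$, then $e(s;T')>0$.
\end{enumerate}
\end{theorem}

For $X=\PP^k$ and $p=(p_1,\ldots,p_k)$, the number $e(p;Z)$ is the equivalence from Definition \ref{def:equiv}, see \cite[Chapter 11]{Fulton}. All proofs below work with $e(Z)=e(p;Z)$.

A line bundle is \emph{nef} if it has nonnegative degree on every curve. The next facts are needed only in Section \ref{sec:deg}.

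\begin{theorem}[{\cite[Corollaries 1.4.10 and 1.4.41, Section 5.4]{Laz}}]\label{thm:nef}
Let $\sigma:X\to\PP^k$ be the blow-up of a nonzero ideal sheaf ${\cal I}$, with exceptional divisor $E$, and let $H=\sigma^*{\cal O}(1)$.
\begin{enumerate}
\item[a)] For large $t$ we have $\sigma_*{\cal O}(-tE)={\cal I}^t$.
\item[b)] If $D=nH-E$ is nef, then $n'H-E$ is ample for every rational $n'>n$, and $\dim H^0(X,tD)=D^k\,t^k/k!+O(t^{k-1})$.
\end{enumerate}
\end{theorem}

\section{Projecting cones}\label{sec:cones}

If $Z$ is a linear subspace, then $e(Z)$ can be computed by blowing up $Z$. The computation rests on the fact that $Z$ is cut out by linear forms. For another variety $Y$ we pass to a cover of $\PP^k$ on which one sheet over $Y$ has this property. The construction is a version of the projecting cone from the classical moving lemma \cite[Section 11.4]{Fulton}.

Let $Y\subset\PP^k$ be a variety of dimension $m<k$ and degree $\delta$, with affine cone $\widehat Y\subset\CC^{k+1}$. Put $c=k-m$ and choose a subspace $\Lambda\subset\CC^{k+1}$ of dimension $c$ such that $\widehat Y\cap\Lambda=\{0\}$. The projection
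\begin{equation}\label{eq:proj}
\widehat Y\to\CC^{k+1}/\Lambda
\end{equation}
is finite and surjective. Its fibres have at most $\delta$ points, and a generic fibre has exactly $\delta$. We define
$$X=\bigl\{([z:v],[\eta])\in\PP(\CC^{k+1}\oplus\Lambda)\times\PP(\Lambda):\ z\in\widehat Y,\ v\in\CC\eta\bigr\}.$$
This is a projective variety of dimension $k$. Let $H$ and $P$ be the hyperplane bundles of the two factors, restricted to $X$. The equation $v=\tau\eta$ defines a section $\tau$ of $H-P$, whose zero set is $E=Y\times\PP(\Lambda)$.

\begin{lemma}\label{lem:cone}
The formula $\pi([z:v],[\eta])=[z+v]$ defines a surjective morphism $\pi:X\to\PP^k$ of degree $\delta$, such that $\pi^*{\cal O}(1)=H$ and $\pi(E)=Y$. Moreover,
$$H^jP^{k-j}=\begin{cases}\delta,& m<j\le k,\\ 0,& 0\le j\le m.\end{cases}$$
\end{lemma}

\begin{proof}
If $z+v=0$, then $z\in\widehat Y\cap\Lambda$, so $z=v=0$. Thus $\pi$ is a morphism, and the statements about $H$ and $E$ are clear. The preimages of a point $[\lambda]\notin Y$ correspond to the points $z\in\widehat Y\cap(\lambda+\Lambda)$, that is, to a fibre of (\ref{eq:proj}). Hence $\pi$ is surjective and has degree $\delta$.

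If $j\le m$, then $k-j\ge c>\dim\PP(\Lambda)$, so the intersection number is zero. If $j>m$, then $k-j$ generic hyperplanes in $\PP(\Lambda)$ cut out $\PP(\Lambda')$, where $\dim\Lambda'=j-m\ge1$. The preimage of $\PP(\Lambda')$ in $X$ maps birationally onto $\{[z:v]:z\in\widehat Y,\ v\in\Lambda'\}$. This is a cone over $Y$ of dimension $j$, and it has degree $\delta$.\qed
\end{proof}

We say that a form \emph{vanishes to order $\mu$ on $Y$} if all its partial derivatives of order less than $\mu$ vanish on $\widehat Y$.

\begin{lemma}\label{lem:divide}
If a form $f$ of degree $n$ vanishes to order $\mu\le n$ on $Y$, then $\pi^*f=\tau^\mu s$ for a section $s$ of $(n-\mu)H+\mu P$. If $\mu=1$, then the value of $s$ at $([z:0],[\eta])\in E$ is the derivative of $f$ at $z$ in the direction $\eta$.
\end{lemma}

\begin{proof}
Choose coordinates on $\Lambda$ and expand $f(z+v)$ in powers of $v$. For $z\in\widehat Y$ the terms of degree less than $\mu$ vanish. Grouping the other terms gives
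$$f(z+v)=\sum_{|\alpha|=\mu}v^\alpha g_\alpha(z,v),\qquad z\in\widehat Y,\ v\in\Lambda,$$
where the $g_\alpha$ are forms of degree $n-\mu$. Take $s=\sum_\alpha\eta^\alpha g_\alpha(z,v)$. For $\mu=1$ the values $g_\alpha(z,0)$ are the first partial derivatives of $f$ along $\Lambda$.\qed
\end{proof}

\section{The dimension of the spectrum and the number of eigenvalues}\label{sec:dim}

We prove a slightly more general inequality than announced, which also takes into account how far the ranks of the $W_i$ drop. For $\mu=(\mu_1,\ldots,\mu_k)$ with $1\le\mu_i\le n_i$ we put
$$V_m(\mu)=\sum_{K\subset\{1,\ldots,k\},\ |K|\le m}\ \prod_{i\in K}(n_i-\mu_i)\prod_{i\notin K}\mu_i .$$
Then $V_m=V_m(1,\ldots,1)$, and the same sum over all subsets $K$ equals $n_1\cdots n_k$.

\begin{theorem}\label{thm:main}
Let $Z$ be a connected component of the solution set of $k$ nonzero forms $p_1,\ldots,p_k$ of degrees $n_1,\ldots,n_k$ on $\PP^k$. If $Z$ contains a variety $Y$ of dimension $m$ on which $p_i$ vanishes to order $\mu_i$ for $i=1,\ldots,k$, then $e(Z)\ge V_m(\mu)$. In particular,
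$$e(Z)\ge V_{\dim Z},$$
and the sphere-packing inequality (\ref{eq:packing}) holds.
\end{theorem}

\begin{proof}
Apply the construction from Section \ref{sec:cones} to $Y$. By Lemma \ref{lem:divide}, $\pi^*p_i=\tau^{\mu_i}s_i$, where $s_i$ is a section of
$$L_i=(n_i-\mu_i)H+\mu_iP.$$
Each $L_i$ is generated by global sections. Expanding the product and using Lemma \ref{lem:cone}, we get
\begin{equation}\label{eq:total}
L_1\cdots L_k=\delta\sum_{|K|>m}\ \prod_{i\in K}(n_i-\mu_i)\prod_{i\notin K}\mu_i=\delta\bigl(n_1\cdots n_k-V_m(\mu)\bigr).
\end{equation}

The zero set $T$ of $s=(s_1,\ldots,s_k)$ lies in $\pi^{-1}(\Sigma)$ and agrees with it outside $E$. It is the disjoint union of the closed sets
$$T_1=T\cap\pi^{-1}(Z),\qquad T_2=T\cap\pi^{-1}(\Sigma\setminus Z).$$
Since $\pi(E)=Y\subset Z$, the set $\pi^{-1}(\Sigma\setminus Z)$ misses $E$, and so it equals $T_2$. On $X\setminus E$ the section $\tau$ has no zeros, and multiplication by its powers identifies $s$ with $\pi^*p$. Parts a), b) and c) of Theorem \ref{thm:local} give
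\begin{equation}\label{eq:outside}
e(s;T_2)=\delta\,e(p;\Sigma\setminus Z)=\delta\bigl(n_1\cdots n_k-e(Z)\bigr).
\end{equation}
Now $e(s;T_1)+e(s;T_2)=L_1\cdots L_k$, so (\ref{eq:total}) and (\ref{eq:outside}) yield
\begin{equation}\label{eq:exact}
e(Z)=V_m(\mu)+\frac{1}{\delta}\,e(s;T_1).
\end{equation}
The last term is nonnegative by part d) of Theorem \ref{thm:local}.

For the remaining statements, let $Y$ be an irreducible component of $Z$ of maximal dimension, take all $\mu_i=1$, and sum over $Z$.\qed
\end{proof}

Identity (\ref{eq:exact}) also identifies the extremal components.

\begin{theorem}\label{thm:equality}
Let all $n_i\ge2$ and let $Z$ be a connected component of $\Sigma$ of dimension $m$. Then $e(Z)=V_m$ if and only if $Z$ is a linear subspace and the Jacobian matrix of $p_1,\ldots,p_k$ has rank $k-m$ at every point of $Z$.
\end{theorem}

\begin{proof}
Let $Y\subset Z$ have dimension $m$ and take all $\mu_i=1$. The bundles $L_i=(n_i-1)H+P$ are very ample. By (\ref{eq:exact}) and Theorem \ref{thm:local}, we have $e(Z)=V_m$ if and only if $T_1$ is empty. In view of Lemma \ref{lem:divide}, this is equivalent to the following two conditions:
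\begin{enumerate}
\item[a)] $\pi^{-1}(Z)=E$,
\item[b)] the Jacobian matrix is injective on $\Lambda$ at every nonzero $z\in\widehat Y$.
\end{enumerate}
If a) holds, then $Z=\pi(E)=Y$, and $\widehat Y\cap(z+\Lambda)=\{z\}$ for every nonzero $z\in\widehat Y$. The map (\ref{eq:proj}) is then injective, so $\delta=1$ and $Z$ is linear. Conversely, a) holds if $Z$ is linear, since then $\CC^{k+1}=\widehat Y\oplus\Lambda$. In that case the Jacobian matrix at $z$ annihilates $\widehat Y$, so b) says that its rank is $k-m$.\qed
\end{proof}

We can now answer the question from the introduction.

\begin{theorem}\label{thm:max}
Let $1\le m\le k-1$ and $1\le\mu_i\le n_i$. Consider the problems (\ref{problem}) with regular pencils for which $\dim\ker W_i(\lambda)\ge\mu_i$, $i=1,\ldots,k$, at all points of some variety of dimension $m$. The largest number of eigenvalues of such a problem is
$$n_1\cdots n_k-V_m(\mu).$$
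It is attained by a problem with $\dim\Sigma=m$ whose eigenvalues are real, finite and simple. In particular, the largest number of eigenvalues of a singular problem is
\begin{equation}\label{eq:singmax}
n_1\cdots n_k-(n_1+\cdots+n_k)+k-1.
\end{equation}
\end{theorem}

\begin{proof}
If $\dim\ker W_i(\lambda)\ge\mu_i$, then after a constant change of basis $\mu_i$ columns of $W_i$ vanish at $\lambda$. Hence $p_i$ vanishes to order $\mu_i$ on the given variety. The connected component that contains this variety includes no eigenvalue, and it absorbs at least $V_m(\mu)$ by Theorem \ref{thm:main}. All equivalences are nonnegative, so the upper bound follows.

To attain it, fix a real linear subspace $\Pi\subset\PP^k$ of dimension $m$ and take
$$W_i(\lambda)=\diag\bigl(\ell_{i1}(\lambda),\ldots,\ell_{in_i}(\lambda)\bigr).$$
Here $\ell_{ij}$ is a generic real linear form that vanishes on $\Pi$ if $j\le\mu_i$, and a generic real linear form otherwise. The spectrum contains $\Pi$. It is the union, over all words $(j_1,\ldots,j_k)$, of the solution sets of
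\begin{equation}\label{eq:word}
\ell_{1j_1}(\lambda)=\cdots=\ell_{kj_k}(\lambda)=0.
\end{equation}
Let $K=\{i:j_i>\mu_i\}$. If $|K|\le m$, then at least $k-m$ of these forms vanish on $\Pi$ and cut it out, so all solutions of (\ref{eq:word}) lie in $\Pi$. If $|K|>m$, then the forms are linearly independent, and their only common zero lies outside $\Pi$. No other $\ell_{ij}$ vanishes at this point, so it is a simple eigenvalue and it determines the word. There are $n_1\cdots n_k-V_m(\mu)$ such words. A real change of coordinates makes all these eigenvalues finite.

Formula (\ref{eq:singmax}) is the case $m=1$, $\mu=(1,\ldots,1)$.\qed
\end{proof}

The number of eigenvalues therefore has a gap below its maximum. Once more than (\ref{eq:singmax}) eigenvalues have been found, the problem is known to be nonsingular.

\begin{example}\label{ex:three}
A singular three-parameter problem with $2\times2$ matrices has at most $4$ eigenvalues, while (\ref{eq:FL}) allows $6$. By Theorem \ref{thm:equality}, if it has $4$, then the rest of its spectrum is a line.
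\end{example}

\begin{example}\label{ex:perfect}
By (\ref{eq:packing}), the spectrum has at most $n_1\cdots n_k/V_m$ connected components of dimension at least $m$. The following problem shows that equality can occur. Let $k=2m+1$, and let $\lambda$ consist of the coefficients of two polynomials $u$ and $v$ of degree at most $m$. For distinct numbers $t_1,\ldots,t_k$ put
$$W_i(\lambda)=\left[\begin{matrix}u(t_i)&\cr&v(t_i)\end{matrix}\right].$$
A point of the spectrum satisfies $uv=0$, so $\Sigma$ consists of two disjoint subspaces of dimension $m$. Each absorbs $V_m=2^{k-1}$ eigenvalues. This is the counterpart of the binary repetition code of odd length, which is perfect.
\end{example}

Theorem \ref{thm:main} has consequences for polynomial systems that are not square.

\begin{corollary}\label{cor:over}
Let $1\le m\le k-1$ and $U=\sum_{j=m+1}^k\binom{k}{j}(n-1)^j$.
\begin{enumerate}
\item[a)] If any number of forms of degree at most $n$ define a set of dimension $m$ in $\PP^k$, then this set has at most $U$ isolated points.
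\item[b)] A dominant rational self-map of $\PP^k$, given by forms of degree $n$ whose common zero set has dimension $m$, has degree at most $U$.
\end{enumerate}
\end{corollary}

\begin{proof}
In a), take $k$ generic forms of degree $n$ from the ideal. They have only finitely many common zeros outside the given set, so its isolated points stay isolated. In b), the points of a generic fibre are isolated zeros of $k$ linear combinations of the given forms. In both cases we get a square system whose solution set has dimension at least $m$, and Theorem \ref{thm:main} applies.\qed
\end{proof}

The inequality remains true when the parameters are restricted to a variety.

\begin{theorem}\label{thm:variety}
Let $M\subset\PP^N$ be a projective variety of dimension $k$, and let $p_1,\ldots,p_k$ be forms of degrees $n_1,\ldots,n_k$, none of which vanishes identically on $M$. If $Z$ is a connected component of their zero set in $M$, then $e(p|_M;Z)\ge V_{\dim Z}$.
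\end{theorem}

\begin{proof}
Let $Y\subset Z$ be a variety of dimension $m=\dim Z<k$ and degree $\delta$. Choose $\Lambda\subset\CC^{N+1}$ of dimension $N-m$ with $\widehat Y\cap\Lambda=\{0\}$, and put
$$C=\{[z:v]:\ z\in\widehat Y,\ v\in\Lambda,\ z+v\in\widehat M\}.$$
The affine cone over $C$ is isomorphic to the subset of $\widehat Y\times\widehat M$ given by the $m+1$ equations $y-z\in\Lambda$. Hence each irreducible component of $C$ has dimension at least $k$. The map $[z:v]\mapsto[z+v]$ from $C$ to $M$ has fibres with at most $\delta$ points. Thus a component $C'$ that contains $\{v=0\}\cong Y$ has dimension $k$, and it maps onto $M$ with a degree $\delta'\le\delta$.

Let $X$ be the closure of the graph of $[z:v]\mapsto[v]$ on $C'$. Define $\pi$, $H$, $P$, $\tau$ and $s_i$ as before, with all $\mu_i=1$, and let $E$ be the divisor of $\tau$. We have $H^k=\delta'\deg M$. The argument that led to (\ref{eq:outside}) and (\ref{eq:exact}) now gives
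$$\delta' e(p|_M;Z)\ \ge\ n_1\cdots n_kH^k-L_1\cdots L_k=\sum_K\ \prod_{i\in K}(n_i-1)\,\bigl(H^k-H^{|K|}P^{k-|K|}\bigr).$$
Since $H-P$ is the class of $E$,
$$H^k-H^{|K|}P^{k-|K|}=\sum_{j=|K|}^{k-1}E\cdot H^jP^{k-1-j}.$$
Every term on the right is nonnegative, because $E$ is effective and $H$, $P$ are generated by global sections. The divisor $E$ lies in $Y\times\PP(\Lambda)$ and maps onto $Y$. So $m$ generic hyperplanes cut it in $\delta$ fibres of dimension $k-1-m$, and the term with $j=m$ is at least $\delta$. Therefore $\delta'e(p|_M;Z)\ge\delta V_m\ge\delta'V_m$.\qed
\end{proof}

\section{Components of higher degree}\label{sec:deg}

In this section $n_1=\cdots=n_k=n\ge2$, the set $Z$ is a connected component of $\Sigma$ of dimension $m\ge1$, and $c=k-m$. We put
$$\deg Z=\sum_Y\mult_Y\cdot\deg Y,$$
where $Y$ runs over the irreducible components of $Z$ of dimension $m$, and $\mult_Y\ge1$ is the Hilbert--Samuel multiplicity of the ideal $(p_1,\ldots,p_k)$ at the generic point of $Y$.

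Theorem \ref{thm:main} is exact for degree one, and (\ref{eq:FL}) is exact for the largest possible degree $n^c$. To treat the degrees in between, we bound $e(Z)$ from below by an integral over a region of volume $\deg Z/c!$. The region is a limit of initial ideals, as in \cite{Mustata,KK}, and integrals over such regions give the Segre classes of monomial schemes \cite{Aluffi}. What we need in addition are two-sided bounds on the slopes of its boundary.

Let ${\cal I}$ be the ideal sheaf that is generated by the $p_i$ near $Z$ and is trivial elsewhere. Let $S=\CC[\lambda_0,\ldots,\lambda_k]$, and let $I_t\subset S$ be the saturated homogeneous ideal of ${\cal I}^t$.

\begin{lemma}\label{lem:hilbert}
The following is true.
\begin{enumerate}
\item[a)] $\dim(S/I_t)_{nt}=e(Z)\,t^k/k!+O(t^{k-1})$.
\item[b)] For every rational $n'>n$ there is a $t\ge1$ such that $n't$ is an integer and the forms of degree $n't$ in $I_t$ have no common zero outside $Z$.
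\end{enumerate}
\end{lemma}

\begin{proof}
Blow up ${\cal I}$ and use the notation of Theorem \ref{thm:nef}. Dividing $\sigma^*p_i$ by the equation of $E$ gives sections $s_i$ of $D=nH-E$. They have no common zero on $E$, since the $p_i$ generate ${\cal I}$ near $Z$. Outside $E$ they agree with the $p_i$, so $D^k=n^k-e(Z)$ by Theorem \ref{thm:local}.

If a curve meets $E$, then some $s_i$ does not vanish identically on it. If it misses $E$, then $D$ and $nH$ have the same degree on it. Hence $D$ is nef. By Theorem \ref{thm:nef}, $\dim(I_t)_{nt}=D^kt^k/k!+O(t^{k-1})$, which gives a). Also, $n'H-E$ is ample, so its large and sufficiently divisible multiples have no base points. This gives b).\qed
\end{proof}

We write $|\alpha|=\alpha_1+\cdots+\alpha_c$ for $\alpha\in\RR_+^c$, and we denote the unit vectors by $\varepsilon_1,\ldots,\varepsilon_c$.

\begin{definition}\label{def:adm}
A function $\omega:\RR_+^c\to\RR_+$ is \emph{admissible} if $\omega(y\alpha)=y\,\omega(\alpha)$ and
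\begin{equation}\label{eq:slopes}
\frac{y}{n}\le\omega(\alpha+y\varepsilon_i)-\omega(\alpha)\le y
\end{equation}
for all $\alpha\in\RR_+^c$, $y\ge0$ and $i=1,\ldots,c$. Its \emph{region} is $\Omega=\{\alpha:\omega(\alpha)<1\}$.
\end{definition}

An admissible function satisfies $|\alpha|/n\le\omega(\alpha)\le|\alpha|$. It follows that $|\alpha|<n$ on $\Omega$ and that $1\le c!\vol\Omega\le n^c$.

\begin{lemma}\label{lem:region}
There is an admissible function whose region satisfies
$$c!\vol\Omega=\deg Z\qquad\text{and}\qquad e(Z)\ge\frac{k!}{m!}\int_\Omega(n-|\alpha|)^m\,d\alpha.$$
\end{lemma}

\begin{proof}
Choose coordinates $u_0,\ldots,u_m,w_1,\ldots,w_c$ such that $Z$ misses the subspace $u=0$. Put $F=\CC(u_0,\ldots,u_m)$, $R=F[w_1,\ldots,w_c]$ and $J=I_1R$. The ideals $I_t$ and $I_1^t$ agree after $u_0$ is inverted, so $I_tR=J^t$. The ring $S/I_1$ is finite over $\CC[u]$, so $R/J$ has finite dimension over $F$. Its maximal ideals correspond to the components $Y$ of $Z$ of dimension $m$, and their residue fields have degree $\deg Y$ over $F$. By the definition of the Hilbert--Samuel multiplicity,
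\begin{equation}\label{eq:colength}
\dim_FR/J^t=\deg Z\cdot t^c/c!+O(t^{c-1}).
\end{equation}

Fix a monomial order on $R$ that refines the degree in $w$. Let $B_t\subset\NN^c$ be the set of leading exponents of nonzero elements of $J^t$, with $B_0=\NN^c$, and let $\nu(\alpha)=\sup\{t:\alpha\in B_t\}$. This function has three properties.
\begin{enumerate}
\item $\nu(\alpha+\beta)\ge\nu(\alpha)+\nu(\beta)$, since leading exponents add under multiplication. In particular, $\nu$ is nondecreasing.
\item $\nu(\alpha+\varepsilon_i)\le\nu(\alpha)+1$. Indeed, if $g\in J^t$ has the leading exponent $\alpha+\varepsilon_i$, then $\partial g/\partial w_i\in J^{t-1}$ has the leading exponent $\alpha$. As $\nu(0)=0$, we get $\nu(\alpha)\le|\alpha|$.
\item For every rational $n'>n$ there is a constant $C'$ such that $\nu(\alpha)\ge|\alpha|/n'-C'$ for all $\alpha$.
\end{enumerate}
To prove item 3, take $t$ from part b) of Lemma \ref{lem:hilbert} and put $b=n't$. The forms $g(0,w)$ with $g\in(I_t)_b$ make up a space $Q\subset\CC[w]_b$ without nontrivial common zeros. Hence there is a $C\ge b$ such that $\CC[w]_j=Q\cdot\CC[w]_{j-b}$ for all $j\ge C$. If $|\alpha|\ge C+qb$, then applying this $q$ times gives a form $g\in I_t^q$ of degree $|\alpha|$ with $g(0,w)=w^\alpha$. Its other terms have a smaller degree in $w$, so $\alpha\in B_{qt}$. Thus $\nu(\alpha)\ge t\lfloor(|\alpha|-C)/b\rfloor$, as required.

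For $\alpha\in\RR_+^c$, the function $t\mapsto\nu(\lfloor t\alpha\rfloor)$ is nondecreasing, superadditive and at most $t|\alpha|$. By Fekete's lemma the limit
$$\omega(\alpha)=\lim_{t\to\infty}\nu(\lfloor t\alpha\rfloor)/t$$
exists, and it is homogeneous in $\alpha$. Item 2 gives the upper bound in (\ref{eq:slopes}). Item 1 shows that $\omega$ is superadditive, and item 3 shows that $\omega(\varepsilon_i)\ge1/n$. These two facts give the lower bound, so $\omega$ is admissible.

By item 3, the sets $\{\alpha:\nu(\lfloor t\alpha\rfloor)<t\}$, $t\ge1$, are uniformly bounded. Their indicator functions converge to that of $\Omega$ outside the null set $\{\omega=1\}$. For continuous $\psi$, dominated convergence gives
\begin{equation}\label{eq:riemann}
\lim_{t\to\infty}t^{-c}\sum_{\alpha\in\NN^c\setminus B_t}\psi(\alpha/t)=\int_\Omega\psi(\alpha)\,d\alpha.
\end{equation}
The monomials $w^\alpha$ with $\alpha\notin B_t$ form a basis of $R/J^t$. So (\ref{eq:colength}) and (\ref{eq:riemann}) with $\psi=1$ show that $c!\vol\Omega=\deg Z$. Since $I_t\subset J^t$, the monomials $u^\beta w^\alpha$ with $\alpha\notin B_t$ are linearly independent over $\CC$ modulo $I_t$. Therefore
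$$\dim(S/I_t)_{nt}\ \ge\sum_{\alpha\notin B_t,\ |\alpha|\le nt}\binom{nt-|\alpha|+m}{m}\ \ge\ \frac{t^m}{m!}\sum_{\alpha\notin B_t}\bigl(n-|\alpha|/t\bigr)_+^m.$$
Divide by $t^k$ and apply (\ref{eq:riemann}) and part a) of Lemma \ref{lem:hilbert}.\qed
\end{proof}

It remains to show that a region of given volume cannot be concentrated too close to the face $|\alpha|=n$. The argument is a continuous analogue of the entropy proof of the edge-isoperimetric inequality on the cube \cite[Chapter 4]{BLM}. Entropy was applied to dilations of down-sets under the exponential measure in \cite{NT}.

\begin{lemma}\label{lem:entropy}
Let $\omega$ be admissible, $\delta=c!\vol\Omega$ and $\theta=1-(\log_n\delta)/c$. Then
\begin{equation}\label{eq:integral}
\frac{k!}{m!}\int_\Omega(n-|\alpha|)^m\,d\alpha\ \ge\ \delta\sum_{j=0}^m\binom{c+j-1}{j}\bigl(\theta(n-1)\bigr)^jn^{m-j}.
\end{equation}
\end{lemma}

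\begin{proof}
In polar coordinates $\alpha=\rho\zeta$ with $\omega(\zeta)=1$, the Lebesgue measure is the product of $c\rho^{c-1}d\rho$ and a measure of total mass $\vol\Omega$. In particular, $\int\exp(-\omega)=\delta$. Let $\xi$ be a random vector with density $\exp(-\omega)/\delta$. Then $\omega(\xi)$ has mean $c$ and is independent of $\zeta=\xi/\omega(\xi)$. The differential entropy $h(\xi)$ and the mean of $|\xi|$ are
\begin{equation}\label{eq:hxi}
h(\xi)=\log\delta+c,\qquad\EE|\xi|=c\,\EE|\zeta|.
\end{equation}

Let $g$ be the conditional density of $\xi_i$ given $\xi_1,\ldots,\xi_{i-1}$. We exponentiate (\ref{eq:slopes}) and integrate over the later variables to get
$$\exp(-y)\,g(x)\le g(x+y)\le\exp(-y/n)\,g(x),\qquad x,y\ge0.$$
Integration over $y$ shows that $G(x)=\int_x^\infty g$ satisfies $1\le G/g\le n$. On the interval $[1,n]$ we have $\log x\ge\kappa(x-1)$, where $\kappa=(\log n)/(n-1)$. Since $-\int g\log G=1$,
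$$-\int g\log g=1+\int g\log\frac Gg\ \ge\ 1+\kappa\Bigl(\int G-1\Bigr),$$
and $\int G$ is the mean of $g$. Averaging and summing over $i$, we obtain from the chain rule for entropy that $h(\xi)\ge c+\kappa(\EE|\xi|-c)$. By (\ref{eq:hxi}) this is equivalent to
\begin{equation}\label{eq:mean}
\EE(n-|\zeta|)\ge\theta(n-1).
\end{equation}

We now write $n-\rho|\zeta|=n(1-\rho)+\rho(n-|\zeta|)$, expand the $m$th power, and use
$$\int_0^1c\rho^{c+j-1}(1-\rho)^{m-j}\,d\rho=\frac{c\,(c+j-1)!\,(m-j)!}{k!}.$$
This shows that the left side of (\ref{eq:integral}) equals
$$\delta\sum_{j=0}^m\binom{c+j-1}{j}\,\EE\bigl[(n-|\zeta|)^j\bigr]\,n^{m-j}.$$
As $n-|\zeta|\ge0$ and $\theta\ge0$, Jensen's inequality and (\ref{eq:mean}) complete the proof.\qed
\end{proof}

\begin{theorem}\label{thm:degree}
Let $Z$ be a connected component of dimension $m\ge1$ of the solution set of $k$ nonzero forms of degree $n\ge2$ on $\PP^k$, and let $c=k-m$. Then for every real $\delta$ with $1\le\delta\le\deg Z$,
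\begin{equation}\label{eq:degree}
e(Z)\ \ge\ \delta\sum_{j=0}^m\binom{c+j-1}{j}\Bigl(1-\frac{\log_n\delta}{c}\Bigr)^j(n-1)^j\,n^{m-j}.
\end{equation}
In particular, if $m=1$, then $e(Z)\ge\delta\bigl(1+(n-1)(k-\log_n\delta)\bigr)$.
\end{theorem}

\begin{proof}
Take $\omega$ from Lemma \ref{lem:region}. For $0\le y\le1$ the function $(1-y)\omega(\alpha)+y|\alpha|$ is admissible and its region is contained in $\Omega$. The volume of this region changes continuously from $\deg Z/c!$ to $1/c!$. Choose $y$ for which it is $\delta/c!$, and apply Lemma \ref{lem:entropy}. The integrand $(n-|\alpha|)^m$ is nonnegative on $\Omega$, so (\ref{eq:degree}) follows from Lemma \ref{lem:region}.\qed
\end{proof}

For $\delta=\deg Z$ the term with $j=0$ in (\ref{eq:degree}) is the bound (\ref{eq:FL}), and the other terms are positive unless $\deg Z=n^c$. For $\delta=1$ the right side is $V_m$. This is the case $r=c$ of the identity
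\begin{equation}\label{eq:negbin}
\sum_{j=0}^m\binom{r+j-1}{j}(n-1)^jn^{m-j}=\sum_{j=0}^m\binom{r+m}{j}(n-1)^j,\qquad r\ge1.
\end{equation}
Both sides count the words of length $r+m$ over $n$ letters in which a given letter occurs at least $r$ times. On the left they are sorted by the position of its $r$th occurrence.

\begin{example}\label{ex:power}
Let $0\le a<c$. We repeat the construction from the proof of Theorem \ref{thm:max} with a subspace $\Pi$ of dimension $m+a$, with $\mu_i=0$ for $i\le a$, and with $\mu_i=1$ for $i>a$. The words with $|K|>m+a$ give simple eigenvalues. The rest of the spectrum is $Z=\Pi\cap\{p_1=\cdots=p_a=0\}$, which is a connected union of $n^a$ subspaces of dimension $m$, each of multiplicity one. Every set $K$ contains $1,\ldots,a$, so
$$\deg Z=n^a,\qquad e(Z)=n^a\sum_{j=0}^m\binom{k-a}{j}(n-1)^j.$$
For $m=1$ this is equality in (\ref{eq:degree}). For any $m$, we use (\ref{eq:negbin}) with $r=c-a$ and compare with (\ref{eq:degree}) term by term. The ratio of the $j$th terms is $\prod_{i<j}(1+i/r)/(1+i/c)$. Hence, for $\delta=n^a$, the bound (\ref{eq:degree}) is optimal up to the factor $\exp(m(m-1)/(2r))$.

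For the remaining power $\delta=n^c$, take generic diagonal pencils $W_1,\ldots,W_c$ and $W_i=W_1$ for $i>c$. Then $Z=\Sigma$ and $e(Z)=n^k$, which is equality in (\ref{eq:degree}) for every $m$.
\end{example}

\begin{example}\label{ex:cubic}
We return to three parameters and $2\times2$ matrices. By Theorem \ref{thm:degree}, a connected curve of degree $1$, $2$ or $3$ absorbs at least $4$, $6$ or $3(4-\log_23)>7$ eigenvalues, respectively. So if the spectrum has a one-dimensional connected component of degree at least $3$, then the problem has no eigenvalues.
\end{example}

\begin{remark}
If $Z$ is, as a scheme, a smooth curve of genus $g$, then $e(Z)=(kn-k-1)\deg Z+2-2g$ \cite[Section 9.1]{Fulton}, and Theorem \ref{thm:degree} is an upper bound for $g$. Genus bounds of this kind are closely related to the conjecture of Eisenbud, Green and Harris \cite{EGH}, whose proof in characteristic zero was recently announced in \cite{OpenAI}. Our argument does not use it.
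\end{remark}

\section{Conclusion}\label{sec:conc}

For problems with regular pencils we have found the least number of eigenvalues that a component of the spectrum of given dimension can absorb. This gives the exact maximal number of eigenvalues of a singular problem, for any number of parameters and any matrix sizes. The same inequality holds for all square polynomial systems, and when all degrees are at least two its only extremal components are reduced linear subspaces.

The dependence on the degree is not fully settled. Theorem \ref{thm:degree} requires equal sizes. We have shown that it is exact for curves whose degree is a power of $n$, and in every dimension for the degrees $1$ and $n^c$. For $m\ge2$, Example \ref{ex:power} suggests the stronger inequality
$$e(Z)\ \ge\ \deg Z\,\sum_{j=0}^m\binom{k-\log_n\deg Z}{j}(n-1)^j,$$
which we have not been able to prove. It would also be interesting to know how close the number of positive-dimensional components can come to the bound given by (\ref{eq:packing}), and whether equality occurs for the parameters of the Hamming codes.

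\end{document}
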